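# Localization of Multiple Leaks in Meshed Water Networks: Binary Search with a Movable Pressure Gauge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many pressure readings are needed to locate $k$ leaks in a water network with $n$ junctions, when each reading is placed in light of the earlier ones. We assume a steady state, a known hydraulic model, metered supply and consumption, and bounded junction degree. With exact readings, $O(k\log n)$ readings determine $k$ leaks at junctions, for any topology, any increasing head-loss laws and any leak sizes. Leaks inside homogeneous pipes take $O(k)$ further head-and-flow readings. In the worst case, a deterministic search needs $\Omega(k\log(n/k))$ readings, and gauges fixed in advance must number $\Omega(n)$.

For noisy readings we consider planar networks whose incremental resistances are at least $\rho$, and vary by a bounded factor within a pipe and by a polynomial factor between pipes. Then $O(k^2\log^2 n)$ readings recover the leak vector up to any fixed fraction of the total loss $D$, even if every reading is wrong by a small constant times $\rho D/k$. This tolerance does not depend on $n$. Its order is optimal, and the result fails for general non-planar networks. The computation between readings is exponential in $k$.

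## I. Introduction

Many water utilities lose a fifth or more of their supply through leaks; see [1] and the references therein. A water balance shows that water is missing, but not where. Since pipes are buried and every field measurement has a cost, it is natural to ask how few measurements can locate the leaks.

Lindström, Gracy, Magnússon and Sandberg [1] showed that a physical model can answer such questions exactly. For a single leak in a tree, with head and flow measured at every leaf, they compare *apparent pressures* to discard subtrees until one pipe remains. They then locate the leak in that pipe by a closed formula. They leave open the cases of several leaks and of networks with meshes, and they treat noise only for a single pipe.

For meshed networks, the usual model-based methods fit a hydraulic model to the data from fixed sensors [2], [3]. Cholewa *et al.* [4] relocate a pressure sensor iteratively and evaluate the scheme experimentally. The work closest to ours is that of Rajeswaran, Narasimhan and Narasimhan [5]. They bisect the network, meter every pipe in the cut, and continue on each side whose water balance fails. Their method needs no hydraulic model, but it pays for whole cuts. A balanced cut has order $\sqrt n$ pipes in a square grid, and can have order $n$ pipes in general. We are not aware of an earlier guarantee of a polylogarithmic number of readings for general meshed networks, even for one leak.

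Our main contribution is to show that a hydraulic model removes the need for cuts. One can bisect the set of *explanations* instead of the network, and a single junction always suffices to do so. We assume a known model, a steady state, and metered supply and consumption. For bounded junction degree, the results are as follows.

i) In any network, $O(k\log n)$ exact pressure readings determine $k$ leaks at junctions. No leak law is assumed, and the bound does not depend on the leak sizes; see Theorem 1. Leaks inside homogeneous pipes are covered by Corollary 1.

ii) In a planar network with controlled incremental resistances (Assumption 2), $O(k^2\log^2n)$ noisy readings recover the leaks up to a fixed fraction of the total loss. The required gauge accuracy does not depend on the size of the network; see Theorem 2, which also allows pipes that cross.

iii) For deterministic searches and $k\le n^{0.99}$, the count in i) has the optimal worst-case order. The accuracy in ii) also has the optimal order. Adaptivity cannot be dropped from either result, nor planarity from ii); see Theorem 3.

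Several ideas are borrowed. Discarding half of a hypothesis class at each step is the halving method of learning theory [6], [7]. Logarithmic search in arbitrary graphs is known when an oracle points along a shortest path to the target [8], but a pressure gauge gives no such pointer. Biswal, Lee and Rao [9] used the crossings of flow paths in planar graphs to bound eigenvalues, and our Lemma 3 is a weighted variant of the crossing lemma [10] in that spirit. The new ingredients are the median flow of Section III and Lemma 4, which turns crossings of nonlinear flows into pressure differences.

### Paper Outline

Section II gives the model. Sections III and IV treat exact and noisy readings, respectively. Section V gives lower bounds, and Section VI concludes. All proofs are in the Appendix.

### A. Notations and Graph-theory terminology

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and connected, with $n\ge2$ vertices and maximum degree $\Delta$. For $f\in\mathbb R^{\mathcal V}$ and $e=(i,j)$ we write $|\nabla_ef|=|f_i-f_j|$. Two paths *meet* if they share a vertex. Two edges are *independent* if they have no common endpoint. We write $\mathbb 1[\cdot]$ for an indicator. The constants in $O(\cdot)$ are absolute in the formal statements below.

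## II. Preliminaries

### A. Water Distribution Systems

Vertices are junctions and edges are pipes. Let $H_i$ be the head at vertex $i$, and let $q_{ij}=-q_{ji}$ be the flow from $i$ to $j$. Let $b_i$ be the metered consumption at $i$, negative for a supply, and let $d_i\ge0$ be the unknown leak. The steady state satisfies

$$H_i-H_j=\varphi_e(q_{ij})\quad\text{for } e=(i,j)\in\mathcal E,\qquad \sum_j q_{ji}=b_i+d_i\quad\text{for } i\in\mathcal V. \tag{1}$$

Each head-loss law $\varphi_e$ is continuous, odd and strictly increasing. This covers the Darcy–Weisbach and Hazen–Williams laws, with or without minor losses. Summing the balances in (1) shows that the total loss

$$D=\sum_i d_i=-\sum_i b_i$$

is known. We assume $D>0$.

Fix $b$ and the head at one reference vertex $o$. For each $c\in\mathbb R^{\mathcal V}$ with $\sum_i c_i=D$, system (1) with $c$ in place of $d$ has a unique solution $(q(c),H(c))$. Indeed, $q(c)$ minimizes the strictly convex, coercive function $\sum_e\int_0^{q_e}\varphi_e$ subject to the balances, and the heads are the multipliers [11].

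For $1\le k\le n$, let $\mathcal D_k$ be the set of nonnegative vectors with sum $D$ and at most $k$ nonzero entries. For $k>n$, put $\mathcal D_k=\mathcal D_n$.

A pipe of length $l$ is *homogeneous* if its head loss per unit length is a fixed function $U$ of the local flow, so that $\varphi_e=lU$. As in [1], leaks in the interior of a pipe are allowed only in such pipes. They reduce to leaks at vertices.

**Lemma 1.** *Suppose a homogeneous pipe has a finite, nonzero number of interior leaks. They can be replaced by two positive leaks at the ends of the pipe, with the same total, without changing any vertex head or the flow in any other pipe.*

Thus $k$ leaks at arbitrary positions produce the heads of some $d\in\mathcal D_{2k}$. The next lemma is the standard path decomposition, applied to the difference of two states.

**Lemma 2.** *Let $c,c'\in\mathbb R^{\mathcal V}$ both have sum $D$. Put $f=H(c)-H(c')$ and $g=q(c)-q(c')$. There is a family of paths $P$ with weights $\omega(P)>0$, of total weight $\|c-c'\|_1/2$, with the following properties.*

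*(a) The function $f$ is strictly monotone along each path, and $|g_e|=\sum_{P\ni e}\omega(P)$.*

*(b) Each path has a $c$-end $x$ with $c_x>c'_x$ and a $c'$-end $y$ with $c'_y>c_y$. The paths with $c$-end $x$ have total weight $c_x-c'_x$, and symmetrically for $c'$-ends.*

*Consequently, for every $\psi:\mathbb R\to\mathbb R$ of total variation $\operatorname{TV}(\psi)$,*

$$|g_e|\le\tfrac12\|c-c'\|_1,\qquad \sum_e|g_e|\,|\nabla_e\psi(f)|\le\tfrac12\|c-c'\|_1\operatorname{TV}(\psi). \tag{2}$$

### B. Problem Formulation: Adaptive Leakage Localization

**Assumption 1.** The graph, the laws $\varphi_e$, the vector $b$ and the head $H_o$ are known. The state does not change during the search.

A *reading* returns the head at a vertex of our choice, and this choice may depend on earlier readings. The goal is to determine $d\in\mathcal D_k$ with few readings.

The flow meters that provide $b$ are assumed in [1] and [5] as well, and are not counted. The search is passive, since no valve is operated and no signal is injected. Because only one state is observed, the dependence of the leaks on pressure plays no role.

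## III. Leak Localization – Exact Readings

To *inspect* a vertex $w$ is to read the head at $w$ and at its neighbors, which takes at most $\Delta+1$ readings. By (1), an inspection gives the flow in every pipe at $w$, and hence $d_w$. If $d_w>0$, we say that $w$ is *found*.

The idea is to let a finite list of explanations each propose a flow, and to take the median proposal $\mu_e$ in each pipe separately. The median flow need not solve (1) for any of the explanations. Still, its *apparent leaks*

$$A_w=\sum_j\mu_{jw}-b_w \tag{3}$$

sum to $D$, so one of them is at least $D/n$. If that vertex does not really leak, then the median is wrong in one of its pipes, and so are half of the explanations.

To keep the count independent of the leak sizes, we describe each leak relative to the water that is still missing. The search is in *stage* $u$ when $u$ leaks have been found, and $D_u$ denotes $D$ minus their total. Put $M=2k\Delta n$. A *code* is a list of $k$ records

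$$(v,u',a)\in\mathcal V\times\{0,\dots,k-1\}\times\{0,\dots,M^2\}.$$

In stage $u$, a code defines a vector $c$ in three steps:

- Give each found vertex its measured leak, and all other vertices zero.
- For each record with $u'\le u$ and $v$ not found, add $aD_{u'}/M^2$ at $v$.
- Change the entry at $o$ so that the sum is $D$. This entry may become negative.

The code *proposes* the flow $q(c)$.

**Algorithm 1** (exact readings)

1. Let $\mathcal C$ be the set of all codes. Set $u=0$ and $D_0=D$.
2. While $D_u>0$:
   - (a) If pipe $e$ has an inspected endpoint, let $\mu_e$ be its measured flow. Otherwise let $\mu_e$ be a median of the flows proposed for $e$ by the codes in $\mathcal C$. Use one orientation of each pipe, and set $\mu_{ji}=-\mu_{ij}$.
   - (b) Inspect an uninspected vertex $w$ with the largest $A_w$.
   - (c) Discard every code whose proposal is wrong by more than $D_u/(2\Delta n)$ in some pipe at $w$.
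   - (d) If $d_w>0$, set $D_{u+1}=D_u-d_w$ and increase $u$ by one.
3. Return the leaks found.

**Theorem 1.** *Under Assumption 1, let $d\in\mathcal D_k$ and let the readings be exact. Then Algorithm 1 returns $d$ after at most $k(8\log_2n+4)$ inspections, and hence after at most $(\Delta+1)k(8\log_2n+4)$ readings.*

The bound involves neither the number of meshes, nor the head-loss laws, nor the ratio between the largest and the smallest leak. If $k$ is unknown, one can try $k=1,2,4,\dots$, abandoning a run when its codes or stages are exhausted. This costs a constant factor, and the water balance certifies success.

The single-leak formula of [1] now completes the task inside the pipes. When a stretch of pipe has several leaks, that formula returns a weighted mean of their positions, so a sensor placed there splits them into two groups. The same splitting step is used in parametric optimization [12].

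**Corollary 1.** *Under Assumption 1, suppose there are at most $k$ leaks, each at a vertex or inside a homogeneous pipe. Their exact positions and outflows are determined by $O(\Delta k\log n)$ exact pressure readings, followed by $O(\Delta k)$ placements of an exact sensor that reports the head at a point of a pipe and the flow on each side of it.*

## IV. Leak Localization – Noisy Readings

Algorithm 1 reacts to flow differences of order $D/n$, which no gauge can resolve in a large network. We now show that in planar networks the required accuracy does not depend on $n$. Since pipes largely follow streets, this is the case of main interest. To allow for pipes that pass over one another, let $s\ge0$ be such that $\mathcal G$ becomes planar after deleting $s$ pipes.

**Assumption 2.** There are numbers $\rho_e\ge\rho>0$ and $\kappa\ge1$ such that

$$\rho_e\le\frac{\varphi_e(q)-\varphi_e(q')}{q-q'}\le\kappa\rho_e$$

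whenever $q\ne q'$ are flows that pipe $e$ carries for leak vectors in $\mathcal D_k$.

The Darcy–Weisbach law, including its laminar regime, satisfies this assumption. By (2), the flows in question differ by at most $D$. We put

$$R=\frac\kappa\rho\sum_e\rho_e,\qquad L=\log_2(2R).$$

Then $R\ge|\mathcal E|\ge n-1$. Moreover, $L=O(\log n)$ when $\kappa$ and all ratios $\rho_e/\rho$ are polynomially bounded in $n$. For $c,c'\in\mathcal D_k$, Assumption 2, (2) and $f_o=0$ give

$$\rho_e|g_e|\le|\nabla_ef|\le\kappa\rho_e|g_e|,\qquad \|f\|_\infty\le\tfrac12R\rho\|c-c'\|_1. \tag{4}$$

We want to show that if the remaining explanations differ substantially, then a single coarse reading separates many of them. Consider the following experiment.

Fix a decomposition from Lemma 2 for each ordered pair $(c,c')$. Let $\pi$ be a finitely supported distribution on $\mathcal D_k$. Draw $c,c'$ independently from $\pi$, and define $f,g$ as in Lemma 2. Then draw a path $P$ with probability $\omega(P)/D$, and no path with the remaining probability. Let $(\tilde f,\tilde g,\tilde P)$ be an independent copy of $(f,g,P)$, and put

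$$\tau=\Pr[\text{a path is drawn}]=\frac{\mathbb E\|c-c'\|_1}{2D},\qquad X=\Pr[P\text{ and }\tilde P\text{ are drawn and meet}].$$

**Lemma 3.** *For every such $\pi$, we have $X\ge\dfrac{\tau^3}{2700\,(k+s)}$.*

**Lemma 4.** *Let Assumption 2 hold and let $0<\varepsilon\le\rho D/2$. If $\Pr[|f_w|>\varepsilon]\le\gamma$ for every vertex $w$, then*

$$X\le30\,\frac{\Delta\varepsilon}{\rho D}+48(\Delta^2+\kappa L)\gamma.$$

Lemma 3 says that in the plane the paths between different explanations must often meet. Lemma 4, which holds in every graph, says that they rarely meet if the explanations usually agree at each gauge position. To combine them, fix $\theta\in(0,1]$ and set

$$\varepsilon=c_0\,\frac{\theta^3\rho D}{\Delta(k+s)},\qquad \gamma=\frac{c_0\,\theta^3}{(\Delta^2+\kappa L)(k+s)},\qquad c_0=10^{-9}. \tag{5}$$

**Proposition 1.** *Under Assumption 2, either $\tau<\theta/10$, or some vertex $w$ satisfies $\Pr[|f_w|>\varepsilon]>\gamma$.*

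This dichotomy drives the second algorithm. Put $J=\lceil2kR\rho D/\varepsilon\rceil$. To *test* a vertex $w$ is to take a reading $y$ there and discard every candidate $c$ with $|H_w(c)-y|>\varepsilon/2$.

**Algorithm 2** (noisy readings)

1. Let $\mathcal C$ consist of the vectors in $\mathcal D_k$ whose entries are multiples of $D/J$.
2. Repeat the following, with $\pi$ uniform on the current $\mathcal C$:
   - (a) If some vertex $w$ has $\Pr[|f_w|>\varepsilon]>\gamma$, test $w$.
   - (b) Otherwise choose $\hat d\in\mathcal C$ minimizing $\mathbb E\|c-\hat d\|_1$. Test every vertex in the support of $\hat d$ and all their neighbors. If some remaining $c$ has $\|c-\hat d\|_1\le0.4\,\theta D$, return $\hat d$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $d\in\mathcal D_k$, and suppose $\mathcal G$ is planar after deleting $s$ pipes. Let every reading have an arbitrary error of size at most $\varepsilon/4$, with $\varepsilon$ as in (5). Then Algorithm 2 returns $\hat d\in\mathcal D_k$ with $\|\hat d-d\|_1\le\theta D$ after*

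$$N=O\!\Big(\theta^{-3}k(k+s)(\Delta^2+\kappa L)\big(L+\log(1/\theta)\big)\Big)$$

*readings.*

Consider a planar network with $\theta,\Delta,\kappa$ fixed and $L=O(\log n)$. The theorem then gives $O(k^2\log^2n)$ readings at a tolerance of order $\rho D/k$. This is the extra head loss that a leak of average size causes in *one* pipe of resistance $\rho$.

The support of $\hat d$ carries at least $(1-\theta)D$ of the true loss. In particular, a single leak at a vertex is located exactly. For leaks inside pipes, one applies the theorem with $2k$ in place of $k$. Every vertex with $\hat d_w>\theta D$ is then a leak or an end of a leaking pipe.

**Remark 1.** The errors may be systematic. Sensor offsets and model errors, such as incorrect roughness, are covered as long as each reading is within $\varepsilon/4$ of the model value $H_w(d)$.

For independent zero-mean Gaussian errors of variance $\sigma^2$, replace each reading by the average of $\lceil32\sigma^2\varepsilon^{-2}\ln(2N/\delta)\rceil$ samples. By the Gaussian tail bound and a union bound, the conclusion then holds with probability at least $1-\delta$. The bound on the number of gauge positions is unchanged.

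## V. Leak Localization – Lower Bounds

Let $\mathcal B_h$ consist of two complete binary trees of depth $h$ with corresponding leaves identified. It is planar, has maximum degree at most three, and has $n=3\cdot2^h-2$ vertices. It has no vertex of degree one, so leaf sensors are of no help. We take one of the two roots as $o$.

In this section all pipes have the same law, $b_o=-D$, and $b_i=0$ elsewhere. A deterministic strategy *succeeds* if it guarantees $\|\hat d-d\|_1\le D/2$ for all $d\in\mathcal D_k$.

**Theorem 3.** *Let $k\le2^{h-1}$.*

*(a) On $\mathcal B_h$, with any law and exact readings, a successful strategy needs at least $\frac k2\log_2\frac n{6k}$ readings in the worst case.*

*(b) On $\mathcal B_h$, with any law, exact readings and $k=1$, a successful strategy whose gauge positions are fixed in advance needs at least $n/6$ gauges.*

*(c) On $\mathcal B_h$, with $\varphi(q)=\rho q$ and errors up to $\rho D/(4k)$, no strategy succeeds.*

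*(d) There are a constant $\lambda>0$ and arbitrarily large $3$-regular networks with the following property. For $\varphi(q)=\rho q$, $k=1$ and errors up to $\alpha\rho D$, a successful strategy needs at least $\alpha^2\lambda^2(n-1)/4-1$ readings.*

Part (a) matches Theorem 1 for bounded degree and $k\le n^{0.99}$. Part (b) shows that moving the gauge saves an exponential factor. Part (c) matches the tolerance of Theorem 2 for planar networks with $\theta$ and $\Delta$ fixed. Part (d) shows that without planarity a tolerance independent of $n$ can force a linear number of readings.

## VI. Conclusion

We studied adaptive leak localization in bounded-degree networks with a known model and a metered steady state. With exact readings, $O(k\log n)$ readings locate $k$ leaks in any topology, and this order is optimal for deterministic searches when $k\le n^{0.99}$. In planar networks with controlled resistances, a polylogarithmic dependence on $n$ survives at a gauge accuracy that does not depend on $n$.

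Several limitations remain. Both algorithms enumerate candidates, so their computation is exponential in $k$. The count in Theorem 2 exceeds the lower bound by a factor of order $k\log n$, and we do not know whether this is necessary. The constant $c_0$ has not been optimized: it establishes a scaling law, but is far too small to serve as a gauge specification. We have not tested the algorithms numerically. Finally, consumption that is unmetered or changes during the search is covered only to the extent that its effect fits within the error tolerance.

## Appendix

### A. Proof of Lemma 1

Along the pipe from $i$ to $j$, the flow $q(x)$ is a step function that decreases from $q_{\rm in}$ to $q_{\rm out}<q_{\rm in}$. It takes both extreme values on intervals of positive length. Hence

$$H_i-H_j=\int_0^lU(q(x))\,dx=lU(\bar q)$$

for some $\bar q\in(q_{\rm out},q_{\rm in})$. Replace the pipe by an intact one carrying $\bar q$. Add the leak $q_{\rm in}-\bar q$ at $i$ and the leak $\bar q-q_{\rm out}$ at $j$. All head-loss equations and balances still hold. ∎

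### B. Proof of Lemma 2

Since $\varphi_e$ is strictly increasing, $g_{ij}$ has the same sign as $f_i-f_j$. Orient every pipe with $g_e\neq0$ along $g$. Then $f$ decreases strictly along oriented pipes, so there is no directed cycle.

The net inflow of $g$ at $i$ is $c_i-c'_i$. An acyclic flow is a sum of positive flows on directed paths, each running from a vertex of net outflow to a vertex of net inflow. This gives (a), (b), the total weight and the first bound in (2).

For the second bound, write its left side as $\sum_P\omega(P)\sum_{e\in P}|\nabla_e\psi(f)|$. Each inner sum is at most $\operatorname{TV}(\psi)$, because $f$ is monotone along $P$. ∎

### C. Proof of Theorem 1

*Step 1: some code always survives.* Consider the run up to any given moment. We construct a code that has not been discarded so far.

For a leaking vertex $v$, let $u(v)$ be the first stage $u$ entered so far at whose start $v$ is not found and $d_v\ge D_u/M$. If such a stage exists, take the record

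$$\big(v,\ u(v),\ \lfloor M^2d_v/D_{u(v)}\rfloor\big).$$

This is a valid record, since $d_v\le D_{u(v)}$. Complete the list to $k$ records using records with $a=0$.

Let $u$ be any stage entered so far, and let $v$ be a leaking vertex that is not found at its start. If $u(v)$ exists and $u(v)\le u$, the code represents $d_v$ with error at most

$$D_{u(v)}/M^2\le d_v/M\le D_u/M.$$

Otherwise the code puts nothing at $v$, and $d_v<D_u/M$. All other entries are exact before the correction at $o$, and that correction at most doubles the $\ell_1$ error.

The vector $c$ of this code therefore satisfies $\|c-d\|_1\le2kD_u/M$. By (2), its proposal is wrong by at most $kD_u/M=D_u/(2\Delta n)$ in every pipe. So the code has survived every execution of step (c).

*Step 2: each inspection finds a leak or halves $\mathcal C$.* By antisymmetry of $\mu$, the apparent leaks (3) sum to $-\sum_wb_w=D$. At an inspected vertex, $A_w=d_w$. Hence the apparent leaks at uninspected vertices sum to $D_u>0$, and the chosen vertex has $A_w\ge D_u/n$.

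Suppose $d_w=0$. Then $A_w=\sum_j(\mu_{jw}-q_{jw}(d))$, so some pipe $e$ at $w$ satisfies

$$|\mu_e-q_e(d)|\ge D_u/(\Delta n).$$

This pipe had not been measured, so $\mu_e$ is a median. At least half of the codes propose a value that equals $\mu_e$ or lies on the side of $\mu_e$ away from $q_e(d)$. All these codes are discarded.

*Step 3: counting.* At most $k$ inspections find a leak. By Steps 1 and 2, the number of other inspections is at most the binary logarithm of the initial number of codes. Since $k,\Delta\le n$, that number is

$$\big(nk(M^2+1)\big)^k\le(5n^8)^k.$$

The total is at most $k+k\log_2(5n^8)\le k(8\log_2n+4)$. When the loop ends, $D_u=0$. As $d\ge0$, every leak has then been found. ∎

### D. Proof of Corollary 1

By Lemma 1 and Theorem 1, $O(\Delta k\log n)$ readings determine the equivalent vector $d\in\mathcal D_{2k}$. A leaking pipe has both ends in the support of $d$, and there are at most $\Delta k$ pipes with this property. Place the sensor at both ends of each. A stretch of pipe contains a leak exactly when the flows just inside its two ends differ.

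Consider a stretch of length $l$ with end heads $H_0,H_1$. Let its leaks be at $0<y_1<\dots<y_j<l$, and let $q_0>\dots>q_j$ be the successive flows. Then

$$H_0-H_1=lU(q_j)+\sum_{i=1}^jy_i\big(U(q_{i-1})-U(q_i)\big).$$

Hence the point given by [1, Theorem 1],

$$x=\frac{H_0-H_1-lU(q_j)}{U(q_0)-U(q_j)},$$

is a mean of $y_1,\dots,y_j$ with positive weights. It is computed from the end data alone.

Place the sensor at $x$. If $j=1$, it finds the leak. If $j\ge2$, then $y_1<x<y_j$, so each of the two new stretches contains at least one leak, and together they contain at most $j$. By induction, $2j-1$ placements find all $j$ leaks and their outflows.

The flows at the ends of all pipes are now known, since intact pipes carry $q_e(d)$. The vertex balances then give the leaks located at vertices. ∎

### E. Proof of Lemma 3

We may assume $\tau>0$. Let $\mathcal E_0$ be a set of $s$ pipes whose deletion leaves a planar graph.

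Suppose first that $P$ uses a pipe of $\mathcal E_0$ with probability at least $\tau/2$. Let $p_e$ be the probability that $e$ is the first such pipe on $P$. Then $X\ge\sum_{e\in\mathcal E_0}p_e^2\ge\tau^2/(4s)$, which suffices.

Otherwise call a path *admissible* if it avoids $\mathcal E_0$. An admissible path is drawn with probability $\tau_0\ge\tau/2$.

*A random weighted graph.* For each $c$ in the support of $\pi$, fix a set $S(c)$ of exactly $k$ vertices that contains the support of $c$. Put $\nu=\lceil24k/\tau_0\rceil$, so that $\nu\le25k/\tau_0$. Independently for $i=0,\dots,\nu$, draw $c^i$ from $\pi$ and then $x_i$ uniformly from $S(c^i)$. Define

$$a_i=\frac{c^i_{x_i}}D+\frac1k,\qquad w_{ij}=\min(a_i,a_j).$$

Then $\mathbb E a_i=2/k$ and $w_{ij}\ge1/k$.

Given these choices, treat the pairs $i<j$ independently. Consider the admissible paths for $(c^i,c^j)$ with $c^i$-end $x_i$ and $c^j$-end $x_j$. Select at most one of them, choosing $P$ with probability $\omega(P)/(Dw_{ij})$. By Lemma 2(b), these probabilities sum to at most one. If a path is selected, join $i$ and $j$ by an edge of weight $w_{ij}$.

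A given path for $(c^i,c^j)$ has the ends $x_i,x_j$ with probability $1/k^2$. Therefore

$$\mathbb E\big[w_{ij}\,\mathbb 1[ij\text{ is an edge}]\big]=\tau_0/k^2. \tag{6}$$

Now let $ij$ and $i'j'$ be disjoint pairs. The data attached to them are independent, and

$$\frac{\min(w_{ij},w_{i'j'})}{w_{ij}w_{i'j'}}\le k.$$

The four ends match with probability $1/k^4$, so

$$\mathbb E\big[\min(w_{ij},w_{i'j'})\,\mathbb 1[\text{both are edges and their paths meet}]\big]\le X/k^3. \tag{7}$$

*Removing the meetings.* For every two independent edges whose paths meet, delete one of smaller weight, breaking ties arbitrarily. Call the remaining graph $K$.

We claim that $K$ is planar. Embed $\mathcal G-\mathcal E_0$ in the plane, and thicken its vertices to small discs and its pipes to thin bands. Place the indices $i$ at distinct points, with $i$ in the disc of $x_i$. Draw each edge of $K$ in general position within the discs and bands of its path. Independent edges have vertex-disjoint paths, so they do not cross. The Hanani–Tutte theorem [13] states that a graph is planar if it has a drawing in which every two independent edges cross an even number of times. This proves the claim.

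For each $y>0$, the subgraph of $K$ on $\{i:a_i>y\}$ is simple and planar. It therefore has at most three times as many edges as vertices. Integrating over $y$ gives

$$\sum_{ij\in K}w_{ij}\le3\sum_ia_i.$$

*Taking expectations.* There are $3\binom{\nu+1}4$ unordered pairs of disjoint pairs. By (6) and (7),

$$\binom{\nu+1}2\frac{\tau_0}{k^2}-3\binom{\nu+1}4\frac X{k^3}\le\frac{6(\nu+1)}k.$$

Dividing by $(\nu+1)/k$ gives

$$\frac{\nu\tau_0}{2k}-\frac{\nu^3X}{8k^2}\le6.$$

The first term is at least $12$. Hence

$$X\ge\frac{48k^2}{\nu^3}\ge\frac{\tau_0^3}{326\,k}\ge\frac{\tau^3}{2700\,k}.\qquad∎$$

### F. Proof of Lemma 4

Put $T=\rho D$. For $t>0$, let $B_e(t)$ be the event that $|f|\le t$ at both ends of $e$. Recall that $\|c-c'\|_1/2\le D$.

*Three elementary bounds.* Apply (2) to the function that clips its argument to $[-t,t]$. Together with (4), this gives

$$\sum_e\rho_eg_e^2\,\mathbb 1[B_e(t)]\le2tD. \tag{8}$$

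Next let $\psi$ clip to $[-2T,2T]$. If $|f|\le T$ at some end of $e$, then

$$|\nabla_e\psi(f)|\ge\min(|\nabla_ef|,T)\ge\rho|g_e|,$$

because $|g_e|\le D$. So (2) gives

$$\sum_eg_e^2\,\mathbb 1[|f|\le T\text{ at some end of }e]\le4D^2. \tag{9}$$

Finally, for a random variable $Z\ge0$ and an event $F$, the Cauchy–Schwarz inequality gives

$$(\mathbb EZ)^2\le2\,\mathbb E\big[Z^2\mathbb 1[F]\big]+2\Pr[F^c]\,\mathbb EZ^2. \tag{10}$$

Call a meeting of $P$ and $\tilde P$ at $w$ *low* if $|f_w|\le T$ and $|\tilde f_w|\le T$. Call it *high* otherwise.

*Low meetings.* Let $p_w=\Pr[w\in P\mid c,c']$. Every path has at least one edge, so $p_w\le D^{-1}\sum_{e\ni w}|g_e|$. Hence

$$p_w^2\le\frac\Delta{D^2}\sum_{e\ni w}g_e^2.$$

Put $Z_w=p_w\mathbb 1[|f_w|\le T]$. By independence, a low meeting has probability at most $\sum_w(\mathbb EZ_w)^2$.

Let $F_w$ be the event that $|f|\le\varepsilon$ at $w$ and at all its neighbors. Then $\Pr[F_w^c]\le2\Delta\gamma$. Each pipe has two ends, so (8) and (9) give

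$$\sum_wZ_w^2\,\mathbb 1[F_w]\le\frac{4\Delta\varepsilon}T,\qquad \sum_wZ_w^2\le8\Delta.$$

By (10),

$$\Pr[\text{there is a low meeting}]\le8\Delta\varepsilon/T+32\Delta^2\gamma. \tag{11}$$

*High meetings.* By symmetry, and at the cost of a factor two, we consider only meetings at a vertex $w$ with $|f_w|\ge|\tilde f_w|$ and $|f_w|>T$. For such a meeting there is $t=2^jT$, with $j\ge0$, such that

$$t<|f_w|\le2t,\qquad|\tilde f_w|\le2t. \tag{12}$$

By (4), $\|f\|_\infty\le RT$, so at most $L$ values of $j$ can occur.

Let $z$ be the first vertex of $\tilde P$ at which $|\tilde f|$ is smallest. It is determined by the second copy of the experiment, which is independent of $f$. Hence the event that $\tilde P$ is drawn and $|f_z|>\varepsilon$ has probability at most $\gamma$. We set this event aside, once for all $t$.

Fix $t$ and define

$$\psi_t(x)=\min\big(1,\max(0,\,2|x|/t-1)\big).$$

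This function has total variation $2$ and Lipschitz constant $2/t$. It vanishes on $[-\varepsilon,\varepsilon]$, since $\varepsilon\le t/2$.

Suppose (12) holds at some $w\in\tilde P$, and $|f_z|\le\varepsilon$. Then $\psi_t(f_z)=0$ and $\psi_t(f_w)=1$. Since $\tilde f$ is monotone along $\tilde P$ and $|\tilde f_z|\le|\tilde f_w|$, we have $|\tilde f|\le2t$ on the whole subpath from $z$ to $w$. With $\tilde B_e$ denoting the event $B_e$ for $\tilde f$, it follows that

$$\sum_{e\in\tilde P}\mathbb 1[\tilde B_e(2t)]\,|\nabla_e\psi_t(f)|\ge1.$$

By Markov's inequality and independence, this has probability at most $\sum_e\alpha_e\beta_e$, where

$$\alpha_e=\frac1D\,\mathbb E\big[|g_e|\,\mathbb 1[B_e(2t)]\big],\qquad \beta_e=\mathbb E|\nabla_e\psi_t(f)|.$$

To bound $\alpha_e$, use (10) with $F=B_e(\varepsilon)$, whose complement has probability at most $2\gamma$. Together with (8), this gives

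$$\sum_e\rho_e\alpha_e^2\le\frac{4\varepsilon+16\gamma t}D. \tag{13}$$

To bound $\beta_e$, note that $|\nabla_e\psi_t(f)|=0$ on $B_e(\varepsilon)$. Hence $\beta_e^2\le2\gamma\,\mathbb E|\nabla_e\psi_t(f)|^2$. By (4), $|\nabla_e\psi_t(f)|\le2\kappa\rho_e|g_e|/t$. Using (2), we obtain

$$\sum_e\frac{\beta_e^2}{\rho_e}\le\frac{4\gamma\kappa}t\,\mathbb E\sum_e|g_e|\,|\nabla_e\psi_t(f)|\le\frac{8\gamma\kappa D}t. \tag{14}$$

By Cauchy–Schwarz, (13) and (14) give

$$\sum_e\alpha_e\beta_e\le\sqrt{32\kappa\gamma\varepsilon/t+128\kappa\gamma^2}\le6\sqrt{\kappa\gamma\varepsilon/t}+12\kappa\gamma.$$

We sum over $t=2^jT$, using $6\sum_{j\ge0}2^{-j/2}\le22$ and $2\sqrt{\kappa\gamma\varepsilon/T}\le\kappa\gamma+\varepsilon/T$. Restoring the event set aside and the factor two yields

$$\Pr[\text{there is a high meeting}]\le2\big(\gamma+11\kappa\gamma+11\varepsilon/T+12\kappa L\gamma\big)\le22\varepsilon/T+48\kappa L\gamma.$$

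Adding (11) proves the lemma. ∎

### G. Proof of Proposition 1

The choice (5) satisfies $\varepsilon\le\rho D/2$. If no vertex has $\Pr[|f_w|>\varepsilon]>\gamma$, then Lemma 4 gives $X\le78c_0\theta^3/(k+s)$. By Lemma 3,

$$\tau^3\le2700\cdot78\,c_0\theta^3<(\theta/10)^3.\qquad∎$$

### H. Proof of Theorem 2

*One candidate always survives.* Round the entries of $d$ up or down to multiples of $D/J$, keeping the zeros and the sum. This gives $d^\circ\in\mathcal C$ with

$$\|d-d^\circ\|_1\le\frac{kD}J\le\frac\varepsilon{2R\rho}.$$

By (4), $\|H(d)-H(d^\circ)\|_\infty\le\varepsilon/4$. Every reading is therefore within $\varepsilon/2$ of the head predicted by $d^\circ$, and $d^\circ$ is never discarded.

*Progress in step (a).* Let $p$ be the fraction of candidates that survive the test at $w$. Any two survivors have heads within $\varepsilon$ of each other at $w$. Hence $p^2\le\Pr[|f_w|\le\varepsilon]<1-\gamma$, and so $p\le e^{-\gamma/2}$.

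*Progress in step (b).* Here $\tau<\theta/10$ by Proposition 1. The choice of $\hat d$ gives

$$\mathbb E\|c-\hat d\|_1\le2\tau D<0.2\,\theta D.$$

By Markov's inequality, at least half of the candidates lie within $0.4\,\theta D$ of $\hat d$. If the algorithm does not return, all of them have been discarded. This step takes at most $(\Delta+1)k$ readings.

*The count.* Let $C_0\le(n(J+1))^k$ be the initial number of candidates. Since $\mathcal C$ never becomes empty, the algorithm returns after at most

$$\frac2\gamma\ln C_0+(\Delta+1)k(1+\log_2C_0)$$

readings. We have $(\Delta+1)k\le1/\gamma$. Also, $n,k,\Delta,s\le2R$, so $\ln C_0=O\big(k(L+\log(1/\theta))\big)$. Substituting (5) gives the stated bound.

*The error.* Suppose the algorithm returns $\hat d$. Let $S$ be its support, and let $c$ be a survivor with $\|c-\hat d\|_1\le0.4\,\theta D$.

The heads of $c$ and $d^\circ$ differ by at most $\varepsilon$ on $S$ and its neighbors. By (4), their flows differ by at most $2\varepsilon/\rho$ in every pipe with an end in $S$. The balances then give $|c_w-d^\circ_w|\le2\Delta\varepsilon/\rho$ for $w\in S$. Thus

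$$\sum_{w\in S}|d_w^\circ-\hat d_w|\le0.4\,\theta D+2k\Delta\varepsilon/\rho.$$

Both vectors have sum $D$, so the mass of $d^\circ$ outside $S$ equals $\sum_{w\in S}(\hat d_w-d_w^\circ)$. It therefore obeys the same bound. Including the rounding error,

$$\|d-\hat d\|_1\le0.8\,\theta D+5k\Delta\varepsilon/\rho\le\theta D.\qquad∎$$

### I. Proof of Theorem 3

Label the vertices of both trees of $\mathcal B_h$ by binary words. The identified leaves, which we call *middle vertices*, have the words of length $h$. Exchanging the two branches below a word, in both trees at once, is an automorphism that fixes $o$. Since (1) has a unique solution, applying an automorphism of this kind to $d$ permutes the heads in the same way.

*(a)* Put $a=\lceil\log_2k\rceil$, and choose distinct words $p_1,\dots,p_k$ of length $a$. Call $d$ *allowed* if, for each $i$, it has a leak of size $D/k$ at one middle vertex whose word begins with $p_i$.

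An adversary maintains the property that no vertex read so far has a word that properly extends any $p_i$. If a requested vertex has a word that properly extends $p_i$, the adversary appends to $p_i$ the letter opposite to the next letter of that word. This restores the property. Each reading lengthens at most one word, by one letter.

Any two allowed vectors are related by an automorphism that fixes every vertex read so far. They therefore give the same readings, which the adversary reports.

After fewer than $k(h-a)/2$ readings, more than $k/2$ of the words are shorter than $h$. Two allowed vectors then lie at $\ell_1$ distance greater than $D$, and no output is within $D/2$ of both. Finally, $h-a\ge\log_2(n/(6k))$.

*(b)* The middle vertices form $2^{h-1}\ge n/6$ pairs of siblings. If some pair has no gauge, exchanging its two vertices fixes all gauges. Leaks at these two vertices then give the same readings, and the two leak vectors lie at distance $2D$.

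*(c)* Choose $k$ pairs of siblings. Let $d$ have a leak of size $D/k$ at one vertex of each pair, and let $d'$ have it at the other. By symmetry, the heads agree outside these pairs.

By (1), the head at a middle vertex $v$ is the mean of the heads at its two neighbors, minus $\rho d_v/2$. Hence $\|H(d)-H(d')\|_\infty=\rho D/(2k)$. The readings $(H(d)+H(d'))/2$ are consistent with both vectors, while $\|d-d'\|_1=2D$.

*(d)* There are a constant $\lambda>0$ and arbitrarily large connected $3$-regular graphs whose nonzero Laplacian eigenvalues are all at least $\lambda$ [14]. Let $\Gamma$ be the pseudoinverse of the Laplacian of such a graph. For a leak of size $D$ at $v$, system (1) gives

$$H_w=H_o+\rho D(\Gamma_{wo}-\Gamma_{oo})-\rho D(\Gamma_{wv}-\Gamma_{ov}).$$

The adversary reports $H_o+\rho D(\Gamma_{wo}-\Gamma_{oo})$. This is consistent with a leak at $v$ whenever $|\Gamma_{wv}|\le\alpha/2$ and $|\Gamma_{ov}|\le\alpha/2$.

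Each row of $\Gamma$ has Euclidean norm at most $1/\lambda$. So at most $4/(\alpha\lambda)^2$ of its entries exceed $\alpha/2$ in absolute value. After $N$ readings, at least $n-4(N+1)/(\alpha\lambda)^2$ leak positions remain consistent. Success requires that at most one remains, which gives $N\ge\alpha^2\lambda^2(n-1)/4-1$. ∎
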